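\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gT}{\mathcal T}
\newcommand{\gK}{\mathcal K}
\newcommand{\gU}{\mathcal U}
\newcommand{\EB}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\rd}{\mathrm d}

\title{A Short Proof of the Statistical Efficiency of\\ Quantile Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit distributional policy evaluation with $m$ quantiles per state and $n$ samples per state--action pair. Cheng, Peng and Zhang proved that the quantile fixed point of the empirical model has error $\widetilde O(\sqrt{m/n})$ in the supremum $W_\infty$ metric. We give an elementary proof of this theorem, for all $m$ and $n$ and under the same hypotheses. The proof makes no use of the true return distribution and takes no limit in $m$. A scalar recursion for the mass of an interval bounds the relevant density from below, and a binomial tail bound controls the sampling error. The same density estimate shortens the proof that the asymptotic variances converge to the nonparametric efficiency bound as $m\to\infty$, and removes one assumption from that result.
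\end{abstract}

\section{Introduction}

Reinforcement learning usually judges a policy by its mean return. When risk matters, the whole law of the return is of interest, and distributional reinforcement learning~\cite{BDM,BDR} aims to estimate it. A common way to store this law is to keep $m$ of its quantiles at each state~\cite{DRBM}. The object being estimated is then the fixed point $\bm\eta_m$ of a projected Bellman operator.

How much data does this take? The difficulty lies in the dependence on $m$. A quantile is hard to estimate where the density is small, and here the density itself depends on the implicitly defined $\bm\eta_m$. Cheng, Peng and Zhang~\cite[Theorem~3.1]{CPZ} showed that the plug-in estimator has error $\widetilde O(\sqrt{m/n})$, with a constant free of $m$. We regard this as the main theorem of their paper, and our purpose is to prove it simply.

\subsection{Our Contributions}

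Theorem~\ref{thm:main} is that result at full strength. As in~\cite{CPZ}, contraction reduces it to two facts about the Bellman target $\gT^\pi\bm\eta_m$: its distribution function grows fast enough at each quantile, and its empirical version concentrates. We replace the proofs of both.

\begin{itemize}
\item \emph{Growth.} The argument in~\cite{CPZ} passes through the limit $m\to\infty$. It constructs a continuous return density by a path expansion and the Arzel\`a--Ascoli theorem, and shows that this density is positive. It then bounds the quantization error and, using P\'olya's theorem, proves uniform convergence of the target densities. We need none of these steps. Projection changes the mass of an interval by at most $1/m$, so the fixed point equation gives a recursion $M_{k+1}\ge\alpha M_k-1/m$ for the masses of shrinking intervals. This yields an explicit density bound (Lemma~\ref{lem:bulk}).

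\item \emph{Concentration.} In~\cite{CPZ} the error is split into reward, transition and interaction terms. These are treated by two applications of Bernstein's inequality and a sub-exponential estimate based on the Dvoretzky--Kiefer--Wolfowitz inequality. We observe instead that the empirical distribution function is a conditional expectation of one binomial proportion (Lemma~\ref{lem:binomial}).
\end{itemize}

The entire proof is Section~\ref{sec:proof-main} together with Appendix~\ref{app:main}.

As a further application, Theorem~\ref{thm:limit} treats the limiting efficiency result~\cite[Theorem~3.4]{CPZ}. We dispense with its Assumption~5 on the return quantiles, with operator-norm convergence and with the Fredholm alternative. One clause of that result needs a correction, explained in Remark~\ref{rem:product}. We do not revisit the fixed-$m$ central limit theorem or the Berry--Esseen bound of~\cite{CPZ}.

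\subsection{Related Works}

\paragraph{Quantile Distributional Reinforcement Learning.}
Rowland et al.~\cite{Row} proved convergence of quantile temporal-difference learning, and Zhang et al.~\cite{ZPLYZ} developed inference for the unprojected return distribution. The closest work is~\cite{CPZ}. From it we keep the reduction by contraction, the form of the growth inequality (its Lemma~B.1), and two short observations on positivity and tails (its Lemmas~A.2 and~A.3). All of these are proved again here. Later analyses of temporal-difference learning~\cite{CLPZ1,CLPZ2} quote that growth inequality, so Lemma~\ref{lem:growth} serves them as well.

Cheng and Zhang~\cite{CZ} obtain sharper bounds for the estimator built from the paired empirical law. For reward densities that vanish at the endpoints, they reach the rate $\sqrt{m/n}$ through an $m$-free $W_2$ bound, which rests on a local $W_2$ contraction near the return distribution. We do not recover their $m$-free bounds.

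\paragraph{Probabilistic and Numerical Tools.}
Writing a two-sample statistic as an average of sums of independent variables is Hoeffding's device~\cite[Section~5]{Hoe}. It was recently applied to products of empirical laws in factored models~\cite[Lemma~A.2]{Fac}. Our recursion adapts the usual way of proving that a Markov chain reaches a set, by forcing finitely many steps. The proof of Theorem~\ref{thm:limit} follows the stability and consistency argument for the Nystr\"om method~\cite{Atk}.

\medskip
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:results} states the theorems. Section~\ref{sec:proofs} derives them from lemmas that are proved in the appendices, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section recalls the model, the metrics, the two operators and the hypotheses of~\cite{CPZ}.

\subsection{Problem Setup}

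Fix finite sets $\gS$ and $\gA$ of states and actions, a discount $\gamma\in(0,1)$ and a policy $\pi$. At $(s,a)$, the reward and the next state have joint law $Q_{s,a}=\mathcal P_R(\cdot\mid s,a)\otimes P(\cdot\mid s,a)$ on $[0,1]\times\gS$. Put $B=(1-\gamma)^{-1}$, so that $\gamma B=B-1$. The return $\sum_{t\ge0}\gamma^tR_t$ from state $s$ has law $\eta^\pi(s)$ on $[0,B]$. Constants may depend on this model, including $\pi$, but not on $m$ or $n$.

\subsection{Metrics on the Space of Measures}

For a law $\nu$ on $[0,B]$, write $F_\nu$ for its distribution function, $F_\nu^{-1}(\tau)=\inf\{x:F_\nu(x)\ge\tau\}$, and $\nu f=\int f\,\rd\nu$. Let $W_p(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_{L^p(0,1)}$, and recall that $W_1(\mu,\nu)=\int|F_\mu-F_\nu|$. For families indexed by states, $\bar W_p$ is the maximum of $W_p$ over $\gS$.

\subsection{Distributional Bellman Operator and Quantile Projection Operator}

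Given any family $Q'=(Q'_{s,a})$ of laws on $[0,1]\times\gS$, let $(\gT_{Q'}\bm\eta)(s)$ be the law of
\begin{equation}\label{eq:bellman}
R+\gamma X,\qquad\text{where } A\sim\pi(\cdot\mid s),\quad (R,S')\sim Q'_{s,A},\quad X\sim\eta(S').
\end{equation}
We write $\gT^\pi=\gT_Q$. The projection $\Pi_m\nu=\frac1m\sum_{i=1}^m\delta_{F_\nu^{-1}(\tau_i)}$, with $\tau_i=\frac{2i-1}{2m}$, is applied state by state.

Two standard facts will be used~\cite[Proposition~4.15, Lemma~5.25]{BDR}. First, $\gT_{Q'}$ is a $\gamma$-contraction in every $\bar W_p$, as one sees by using the same $(A,R,S')$ for both inputs. Second, $\Pi_m$ is nonexpansive in $W_\infty$, since it only reads values of the quantile function. Thus $\bm\eta^\pi$ is the only fixed point of $\gT^\pi$, and $\Pi_m\gT^\pi$ has a unique fixed point $\bm\eta_m$.

Let $F_s^m$ be the distribution function of the target $(\gT^\pi\bm\eta_m)(s)$. The atoms of $\eta_m(s)$ are $\theta_m(s,i)=(F_s^m)^{-1}(\tau_i)\in[0,B]$. The number $F_{\eta_m(s)}(x)=\frac1m\#\{i:\tau_i\le F_s^m(x)\}$ is $F_s^m(x)$ rounded to a nearest multiple of $1/m$. Hence
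\begin{equation}\label{eq:round}
\bigl|\eta_m(s)(I)-(\gT^\pi\bm\eta_m)(s)(I)\bigr|\le 1/m\qquad\text{for every interval }I.
\end{equation}

\subsection{Main Assumptions}

As in~\cite{CPZ}, the first two assumptions are in force throughout, and the last two are alternatives.

\begin{assumption}\label{A1}
Each $\mathcal P_R(\cdot\mid s,a)$ has a density $p_{s,a}$ that is continuous on $[0,1]$ and satisfies $0<p_{s,a}\le C_0$ on $(0,1)$. We set $p_{s,a}=0$ outside $[0,1]$.
\end{assumption}
\begin{assumption}\label{A2}
No difference $\theta_m(s,i)-\gamma\theta_m(s',j)$ equals $0$ or $1$.
\end{assumption}
\begin{assumption}\label{A3}
For some $c_0>0$, every $p_{s,a}$ is at least $c_0$ on $[0,1]$.
\end{assumption}
\begin{assumption}\label{A4}
Every $p_{s,a}$ is Lipschitz and vanishes at $0$ and $1$. For some $\kappa>0$, it is nondecreasing on $[0,\kappa]$ and nonincreasing on $[1-\kappa,1]$.
\end{assumption}

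Assumptions~\ref{A3} and~\ref{A4} enter only through a common consequence. For some $\kappa\in(0,\frac12]$ and $L\ge1$,
\begin{equation}\label{eq:mono}
p_{s,a}(y)\le L\,p_{s,a}(x)\qquad\text{whenever } y\le x\le\kappa\ \text{ or }\ 1-\kappa\le x\le y.
\end{equation}
One takes $L=C_0/c_0$ in the first case and $L=1$ in the second.

\section{Main Results}\label{sec:results}

We first define the estimator. We then state the finite-sample bound and the result on the limit $m\to\infty$.

\subsection{The Quantile Fixed Point Estimator}

The data are independent pairs $(R_k^{s,a},S_k^{s,a})\sim Q_{s,a}$, for $1\le k\le n$ and all $(s,a)$. Let $\widehat Q_{s,a}$ be either the \emph{product} law or the \emph{paired} law, given respectively by
\[
\frac1{n^2}\sum_{k,l=1}^n\delta_{(R_k^{s,a},\,S_l^{s,a})}
\qquad\text{and}\qquad
\frac1n\sum_{k=1}^n\delta_{(R_k^{s,a},\,S_k^{s,a})}.
\]
The first is used in~\cite{CPZ} and the second in~\cite{CZ}. Our proofs cover both. Write $\widehat\gT=\gT_{\widehat Q}$. The estimator $\bm\eta_m^{(n)}$ is the fixed point of $\Pi_m\widehat\gT$.

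\subsection{Non-asymptotic Analysis}

\begin{theorem}[{\cite[Theorem~3.1]{CPZ}}]\label{thm:main}
Let Assumption~\ref{A3} or~\ref{A4} hold. There is a constant $C_1$, depending only on the model, such that for all $m,n\ge1$ and $\delta\in(0,1)$,
\[
\bar W_\infty(\bm\eta_m^{(n)},\bm\eta_m)\le C_1\sqrt{\frac{m\log(6|\gS|m/\delta)}{n}}
\]
with probability at least $1-\delta$. In addition,
\[
\EB\,\bar W_\infty(\bm\eta_m^{(n)},\bm\eta_m)\le C_1\sqrt{\frac{m\log(6|\gS|m)}{n}}.
\]
\end{theorem}

\begin{remark}
Let $b$ and $m_0$ be the explicit constants of Lemma~\ref{lem:bulk}. For $m\ge m_0$, the proof gives $C_1=4\sqrt2\,B\max\{B,L,1/b\}$ and does not use Assumption~\ref{A2}.
\end{remark}

The rate has a simple origin. At level $\tau\le\frac12$, the empirical distribution function fluctuates by about $\sqrt{\tau/n}$, while the density is at least of order $\tau$. The quantile therefore moves by $O(1/\sqrt{n\tau})$, and the smallest level is $1/(2m)$.

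\subsection{Limiting Covariance Structure and Efficiency}

Fix $s_0\in\gS$ and $f\in C^1[0,B]$. Put $\chi_s=\ind\{s=s_0\}f'$ and $K_{s,s'}=\sum_a\pi(a\mid s)P(s'\mid s,a)p_{s,a}$. The variance studied in~\cite{CPZ} is
\[
\sigma_m^2=\bm\varphi^\top\bm G^{-1}\bm\Sigma\bm G^{-\top}\bm\varphi,\qquad \bm G=\mathrm{diag}(d_{s,i})-\gamma\bm W,
\]
where
\[
\varphi_{s,i}=\tfrac1m\chi_s(\theta_m(s,i)),\qquad
W_{(s,i),(s',j)}=\tfrac1mK_{s,s'}\bigl(\theta_m(s,i)-\gamma\theta_m(s',j)\bigr),
\]
and $d_{s,i}$ are the row sums of $\bm W$. The matrix $\bm\Sigma$ is block diagonal. Its block at $s$ has entries $\sum_a\pi(a\mid s)^2\cov_{Q_{s,a}}(y_{s,i},y_{s,j})$, with
\[
y_{s,i}(r,s')=\eta_m(s')\{y:r+\gamma y<\theta_m(s,i)\}.
\]
The number $d_{s,i}$ is the target density at $\theta_m(s,i)$. It is positive by the proof of Lemma~\ref{lem:growth}, so $\bm G$ is strictly diagonally dominant and invertible.

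Let $F_s$, $p_s$ and $q_s$ be the distribution function, density and quantile function of $\eta^\pi(s)$. On $L^2(0,1)^\gS$, define
\begin{align*}
(\gK u)_s(\tau)&=\sum_{s'}\int_0^1\frac{K_{s,s'}(q_s(\tau)-\gamma q_{s'}(t))}{p_s(q_s(\tau))}\,u_{s'}(t)\,\rd t,\\
(\widetilde\Sigma u)_s(\tau)&=\int_0^1\frac{\Gamma_s(\tau,t)}{p_s(q_s(\tau))\,p_s(q_s(t))}\,u_s(t)\,\rd t,
\end{align*}
where
\[
\Gamma_s(\tau,t)=\sum_a\pi(a\mid s)^2\,\cov_{Q_{s,a}}\Bigl(F_{S'}\bigl(\tfrac{q_s(\tau)-R}{\gamma}\bigr),F_{S'}\bigl(\tfrac{q_s(t)-R}{\gamma}\bigr)\Bigr).
\]

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{A3} or~\ref{A4} hold. Then $u^*=(I-\gamma\gK^*)^{-1}(\chi_s\circ q_s)_{s\in\gS}$ and $\sigma^2=\langle u^*,\widetilde\Sigma u^*\rangle$ are well defined, and the following hold.
\begin{enumerate}
\item[(i)] $\sigma_m^2\to\sigma^2$ as $m\to\infty$.
\item[(ii)] $\sigma^2$ is the semiparametric efficiency bound for $\eta^\pi(s_0)f$ in the model of all families $Q'$ that have densities on $[0,1]\times\gS$.
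\item[(iii)] Let $\bm\eta^{(n)}$ be the fixed point of $\widehat\gT$. Then $\sqrt n\,(\eta^{(n)}(s_0)-\eta^\pi(s_0))f$ has a centered normal limit. Its variance is $\sigma^2$ for the paired law, and is the number $\sigma_\times^2\le\sigma^2$ in~\eqref{eq:product} for the product law.
\end{enumerate}
\end{theorem}

\section{Proof Outlines}\label{sec:proofs}

Here we deduce the theorems from six lemmas, three for each. The appendices prove the lemmas in full.

\subsection{Analysis of Non-asymptotic Bound}\label{sec:proof-main}

Take $Q'=Q$ and $\bm\eta=\bm\eta_m$ in~\eqref{eq:bellman}. Given $A$, the reward is independent of $X$, so $F_s^m$ has density
\begin{equation}\label{eq:density}
p_s^m(x)=\EB\,p_{s,A}(x-\gamma X),\qquad\text{where } 0\le\gamma X\le B-1.
\end{equation}
The key step bounds this density from below away from the endpoints.

\begin{lemma}\label{lem:bulk}
For every $\kappa\in(0,\frac12]$, there are $b>0$ and $m_0$ such that $p_s^m\ge b$ on $[\kappa,B-\kappa]$ for all $s$ and all $m\ge m_0$.
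\end{lemma}

Near the endpoints, \eqref{eq:mono} takes over. Write $w_i=\min\{\tau_i,1-\tau_i\}$, so that $w_i\ge1/(2m)$.

\begin{lemma}\label{lem:growth}
Under~\eqref{eq:mono}, there is $c\in(0,\frac1{2B}]$ such that for all $m,s,i$ and $|u|\le B$,
\[
\bigl|F_s^m(\theta_m(s,i)+u)-\tau_i\bigr|\ge c\,w_i|u|.
\]
\end{lemma}

The data enter through the next lemma alone.

\begin{lemma}\label{lem:binomial}
Fix a deterministic $\bm\eta$, a state $s$ and a real $x$. Let $F$ and $\widehat F$ be the distribution functions of $(\gT^\pi\bm\eta)(s)$ and $(\widehat\gT\bm\eta)(s)$. On an enlarged probability space, there is $N\sim\mathrm{Bin}(n,F(x))$ with $\widehat F(x)=\EB[N/n\mid\mathrm{data}]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $s$ and $i$, and use Lemma~\ref{lem:binomial} with $\bm\eta=\bm\eta_m$, so that $F=F_s^m$. Jensen's inequality gives $\EB e^{\lambda n\widehat F(x)}\le\EB e^{\lambda N}$ for all real $\lambda$. Chernoff's bound for the binomial therefore applies to $\widehat F(x)$. That is, $e^{-n\,\kl(\tau_i,F(x))}$ bounds $\PB[\widehat F(x)\ge\tau_i]$ if $F(x)\le\tau_i$, and bounds $\PB[\widehat F(x)\le\tau_i]$ if $F(x)\ge\tau_i$. Here
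\[
\kl(\tau,p)=\tau\log\frac\tau p+(1-\tau)\log\frac{1-\tau}{1-p}=\int_\tau^p\frac{t-\tau}{t(1-t)}\,\rd t.
\]
Let $\theta=\theta_m(s,i)$ and $0<u\le B$. Then $cw_iu\le w_i$, and $t(1-t)\le2w_i$ whenever $|t-\tau_i|\le w_i$. By Lemma~\ref{lem:growth},
\[
\kl\bigl(\tau_i,F(\theta\pm u)\bigr)\ge\frac{(cw_iu)^2}{4w_i}\ge\frac{c^2u^2}{8m}.
\]
Put $\widetilde\theta(s,i)=\widehat F^{-1}(\tau_i)$. If $|\widetilde\theta(s,i)-\theta|>u$, then $\widehat F(\theta+u)<\tau_i$ or $\widehat F(\theta-u)\ge\tau_i$. Hence
\begin{equation}\label{eq:onestep}
\PB\bigl[|\widetilde\theta(s,i)-\theta_m(s,i)|>u\bigr]\le2\exp\Bigl(-\frac{c^2nu^2}{8m}\Bigr).
\end{equation}
This also holds for $u>B$, since both points lie in $[0,B]$.

The points $\widetilde\theta(s,i)$ are the atoms of $\Pi_m\widehat\gT\bm\eta_m$. By contraction, $Z=\bar W_\infty(\bm\eta_m^{(n)},\bm\eta_m)$ satisfies
\[
Z\le\gamma Z+\max_{s,i}|\widetilde\theta(s,i)-\theta_m(s,i)|.
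\]
Set $C_1=\sqrt8\,B/c$. A union bound in~\eqref{eq:onestep} gives
\[
\PB\Bigl[\frac{nZ^2}{C_1^2m}>z\Bigr]\le\min\{1,\,2|\gS|m\,e^{-z}\}\qquad(z>0).
\]
The choice $z=\log(6|\gS|m/\delta)$ proves the first claim. Integration over $z$ gives $\EB[nZ^2/(C_1^2m)]\le1+\log(2|\gS|m)\le\log(6|\gS|m)$, which implies the second.
\end{proof}

\subsection{Analysis of Limiting Covariance Structure and Efficiency}

The idea is to read the system $\bm G^\top\bm v=\bm\varphi$ as a discretized integral equation, with the quadrature rule
\[
\lambda_s^m=\sum_{i=1}^m\frac{\delta_{\theta_m(s,i)}}{m\,d_{s,i}},\qquad d_{s,i}=p_s^m(\theta_m(s,i)).
\]

We use the extended continuous mapping theorem~\cite[Theorem~18.11]{vdV} in the following form.
\begin{quote}
(C) Let finite measures $\mu_m$ on $[0,B]$ converge weakly to an atomless $\mu\ne0$. Let $\zeta_m$ be uniformly bounded Borel functions such that $\zeta_m(x_m)\to\zeta(x)$ whenever $x_m\to x$ and $x$ lies outside a fixed finite set. Then $\mu_m\zeta_m\to\mu\zeta$.
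\end{quote}
Recall also that if $\zeta_m(x_m)\to\zeta(x)$ for \emph{every} convergent sequence in $[0,B]$, then $\zeta$ is continuous and $\zeta_m\to\zeta$ uniformly.

\begin{lemma}\label{lem:quadrature}
Under~\eqref{eq:mono}, $\eta_m(s)\to\eta^\pi(s)$ weakly and $p_s^m\to p_s$ uniformly on $[0,B]$. The density $p_s$ is continuous and is positive on $(0,B)$. Moreover, $\lambda_s^m$ converges weakly to Lebesgue measure on $[0,B]$.
\end{lemma}

Consider families $g=(g_s)$ of bounded Borel functions on $[0,B]$, with norm $\|g\|=\sum_s\sup|g_s|$. Define
\[
(\gU g)_{s'}(y)=\sum_s\int_0^BK_{s,s'}(x-\gamma y)g_s(x)\,\rd x=\sum_s\int_0^1K_{s,s'}(r)g_s(r+\gamma y)\,\rd r.
\]
Since $\sum_{s'}\int K_{s,s'}=1$, we have $\|\gU\|\le1$. Also, $\gU$ preserves continuity. From now on, $g$ denotes the continuous family $(I-\gamma\gU)^{-1}\chi$, and we set
\[
\phi_s(r,s')=\int_0^Bg_s(x)F_{s'}\Bigl(\frac{x-r}\gamma\Bigr)\rd x,\qquad
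V(\phi)=\sum_{s,a}\pi(a\mid s)^2\,\var_{Q_{s,a}}(\phi_s).
\]

\begin{lemma}\label{lem:identify}
The operators $\gK$ and $\widetilde\Sigma$ are bounded, $I-\gamma\gK^*$ is invertible, and $\sigma^2=V(\phi)$.
\end{lemma}

\begin{lemma}\label{lem:expansion}
If $\bm\eta'$ is the fixed point of $\gT_{Q'}$, then
\[
(\eta'(s_0)-\eta^\pi(s_0))f=-\sum_{s,a}\pi(a\mid s)(Q'_{s,a}-Q_{s,a})\phi_s+\Delta(Q'),
\]
where $\Delta(Q')=O(\max_{s,a}\|Q'_{s,a}-Q_{s,a}\|_{\mathrm{TV}}^2)$ and $\Delta(\widehat Q)=o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(i) Define $\gU_m$ by replacing $\rd x$ with $\lambda_s^m(\rd x)$ in the first formula for $\gU$. For continuous $\zeta$, Lemma~\ref{lem:quadrature} and (C), applied along sequences $y_m\to y$, give
\[
\int K_{s,s'}(x-\gamma y)\zeta(x)\,\lambda_s^m(\rd x)\to\int_0^BK_{s,s'}(x-\gamma y)\zeta(x)\,\rd x\qquad\text{uniformly in }y\in[0,B].
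\]
Taking $\zeta=1$ shows that $\limsup\|\gU_m\|\le1$, and taking $\zeta=g_s$ shows that $\gU_mg\to\gU g$. So $g^m=(I-\gamma\gU_m)^{-1}\chi$ exists for large $m$, and
\[
g^m-g=\gamma(I-\gamma\gU_m)^{-1}(\gU_m-\gU)g\to0.
\]
Evaluate $g^m-\gamma\gU_mg^m=\chi$ at the atoms and divide by $m$. The result is $\bm G^\top\bm v=\bm\varphi$ for $v_{s,i}=g_s^m(\theta_m(s,i))/(m\,d_{s,i})$. Thus $\sigma_m^2=\bm v^\top\bm\Sigma\bm v=V(\phi^m)$, where
\[
\phi_s^m(r,s')=\sum_iv_{s,i}\,y_{s,i}(r,s')=\int g_s^m(x)\;\eta_m(s')\{y:r+\gamma y<x\}\;\lambda_s^m(\rd x).
\]
These functions are uniformly bounded, and they converge pointwise to $\phi_s$ by (C). Dominated convergence gives $\sigma_m^2\to V(\phi)=\sigma^2$.

(ii) Let $Q^\epsilon$ be a path that is differentiable in quadratic mean, with scores $\ell_{s,a}$. Its total variation distance from $Q$ is $O(\epsilon)$, and each $\phi_s$ is bounded. By Lemma~\ref{lem:expansion}, the functional has derivative $-\sum_{s,a}\pi(a\mid s)Q_{s,a}(\phi_s\ell_{s,a})$ along this path. The tangent space consists of all centered square-integrable scores. The efficient influence function therefore has components $-\pi(a\mid s)(\phi_s-Q_{s,a}\phi_s)$. The efficiency bound is its squared norm~\cite[Section~25.3]{vdV}, which is $V(\phi)$.

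(iii) For the paired law, apply Lemma~\ref{lem:expansion} and the central limit theorem. For the product law, expand each empirical marginal as the true marginal plus an error. The product of the two errors contributes $O_P(1/n)$, because $\gS$ is finite. What remains is the centered sample mean of $\EB[\phi_s\mid R]+\EB[\phi_s\mid S']$. The limit variance is thus
\begin{equation}\label{eq:product}
\sigma_\times^2=\sum_{s,a}\pi(a\mid s)^2\,\var_{Q_{s,a}}\bigl(\EB[\phi_s\mid R]+\EB[\phi_s\mid S']\bigr).
\end{equation}
Up to a constant, the function in parentheses is the orthogonal projection of $\phi_s$ onto sums of a function of $R$ and a function of $S'$. Hence $\sigma_\times^2\le\sigma^2$.
\end{proof}

\begin{remark}\label{rem:product}
In~\cite{CPZ}, clause (iii) is stated with variance $\sigma^2$ for the product law. However, the inequality $\sigma_\times^2\le\sigma^2$ can be strict. For $f(x)=x^2$, the Neumann series shows that $g_{s_0}$ is affine with slope at least $2$. Then $\phi_{s_0}(r,s')$ is an additive function plus a nonzero multiple of $r\int y\,\eta^\pi(s')(\rd y)$. It fails to be additive once an action used at $s_0$ can lead to two states with different mean returns. This is consistent with (ii), since the product law exploits an independence that the model in (ii) does not impose.
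\end{remark}

\section{Conclusions}\label{sec:conclusion}

The $\widetilde O(\sqrt{m/n})$ bound follows from the fixed point equation at the given $m$, a rounding estimate and a binomial tail bound. No regularity theory for the return distribution is required. The same density bounds turn the quantile atoms into a convergent quadrature rule, which explains why the variances tend to the efficiency bound. It would be interesting to find an equally direct route to the $m$-free $W_2$ bound of~\cite{CZ}.

\appendix

\section{Omitted Proofs of Non-asymptotic Analysis}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:bulk}}

Set
\[
\varepsilon=\frac{(1-\gamma)\kappa}2,\qquad \rho=\frac{(1-\gamma)\varepsilon}2,\qquad
\beta=\min_{s,a}\min_{[\varepsilon,1-\varepsilon]}p_{s,a}>0,\qquad \alpha=2\rho\beta.
\]
Fix $x\in[\kappa,B-\kappa]$ and write $x=r+\gamma x$, where $r=(1-\gamma)x\in[2\varepsilon,1-2\varepsilon]$. Every reward law gives mass at least $\alpha$ to $[r-\rho,r+\rho]$. In particular, $\alpha\le1$. Define
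\[
h_k=\frac\varepsilon2+\gamma^kB,\qquad M_k=\min_s\eta_m(s)\bigl([x-h_k,x+h_k]\bigr),
\]
so that $M_0=1$. If $|R-r|\le\rho$ and $|X-x|\le h_k$, then $|R+\gamma X-x|\le\rho+\gamma h_k=h_{k+1}$. Since $R$ and $X$ are independent given $A$, \eqref{eq:round} yields
\[
M_{k+1}\ge\alpha M_k-\frac1m,\qquad\text{and hence}\qquad M_k\ge\alpha^k-\frac km.
\]
Choose the least $k$ with $h_k\le\varepsilon$. If $|X-x|\le h_k$, then $x-\gamma X=r+\gamma(x-X)$ lies in $[\varepsilon,1-\varepsilon]$. So~\eqref{eq:density} gives $p_s^m(x)\ge\beta M_k$. The lemma holds with $b=\beta\alpha^k/2$ and $m_0=\lceil2k\alpha^{-k}\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

Write $F=F_s^m$, $p=p_s^m$ and $\theta=\theta_m(s,i)$. Since $F$ is continuous, $F(\theta)=\tau_i$. Applying~\eqref{eq:mono} inside the expectation~\eqref{eq:density} gives
\begin{equation}\label{eq:mono-target}
p(y)\le L\,p(x)\qquad\text{whenever } y\le x\le\kappa\ \text{ or }\ B-\kappa\le x\le y.
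\end{equation}
Integrating in $y$, we get $F\le Lp$ on $[0,\kappa]$ and $1-F\le Lp$ on $[B-\kappa,B]$. Lemma~\ref{lem:bulk} covers the points in between. Thus, for $m\ge m_0$ and $c=\frac12\min\{b,1/L,1/B\}$,
\begin{equation}\label{eq:hazard}
p\ge2c\min\{F,1-F\}\qquad\text{on }\mathbb R.
\end{equation}
If $|F(\theta+u)-\tau_i|\ge w_i/2$, the claim holds because $c|u|\le\frac12$. Otherwise $\min\{F,1-F\}\ge w_i/2$ between $\theta$ and $\theta+u$. Then $p\ge cw_i$ there, and integration gives the claim.

Only finitely many triples $(m,s,i)$ remain, so it suffices to find a positive constant for each. For any $m$, we have $F<F(\theta)$ to the left of $\theta$, so $\theta$ belongs to the support of the target. It therefore lies in the support $\gamma\theta_m(s',j)+[0,1]$ of some component of positive weight in the finite mixture~\eqref{eq:density}. By Assumption~\ref{A2}, it lies in the interior of that interval. By Assumption~\ref{A1}, $p$ is then bounded away from zero near $\theta$. As $F$ is monotone, $|F(\theta+u)-\tau_i|/|u|$ has a positive infimum over $0<|u|\le B$. Decreasing $c$ completes the proof. \qed

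\subsection{Proof of Lemma~\ref{lem:binomial}}

Read sample indices modulo $n$. Let $J$ be uniform on $\{1,\dots,n\}$ for the product law, and let $J=0$ for the paired law. For $1\le k\le n$, take $A_k\sim\pi(\cdot\mid s)$ and $U_k$ uniform on $(0,1)$. All these variables are independent of one another and of the data. Set
\[
Y_k=R_k^{s,A_k}+\gamma F^{-1}_{\eta(S'_k)}(U_k),\qquad S'_k=S_{k+J}^{s,A_k},\qquad N=\#\{k:Y_k\le x\}.
\]
All sampled rewards and next states are independent, because each $Q_{s,a}$ is a product. Given $J$, the $Y_k$ use disjoint sets of independent variables, and each has law $(\gT^\pi\bm\eta)(s)$. So $N\sim\mathrm{Bin}(n,F(x))$.

Given the data, the average of $\delta_{(R_k^{s,a},\,S_{k+J}^{s,a})}$ over $k$ and $J$ is $\widehat Q_{s,a}$. Hence $\EB[N/n\mid\mathrm{data}]=\widehat F(x)$. \qed

\section{Omitted Proofs of Limiting Covariance Structure}

\subsection{Proof of Lemma~\ref{lem:quadrature}}

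The operator $\gT^\pi$ is weakly continuous. By~\eqref{eq:round}, every weak limit point of $\bm\eta_m$ is fixed by $\gT^\pi$, so compactness gives $\bm\eta_m\to\bm\eta^\pi$. The Bellman equation shows that $\eta^\pi(s)$ has density
\begin{equation}\label{eq:return-density}
p_s(x)=\sum_{s'}\int K_{s,s'}(x-\gamma y)\,\eta^\pi(s')(\rd y),
\end{equation}
and $p_s^m$ is the same expression with $\bm\eta_m$ in place of $\bm\eta^\pi$. Each $K_{s,s'}$ is bounded and is continuous off $\{0,1\}$. So (C) gives $p_s^m(x_m)\to p_s(x)$ whenever $x_m\to x$. Thus $p_s$ is continuous and $p_s^m\to p_s$ uniformly. Lemma~\ref{lem:bulk}, with $\kappa$ arbitrarily small, shows that $p_s>0$ on $(0,B)$.

For continuous $\zeta$ with compact support in $(0,B)$, it follows that
\[
\lambda_s^m\zeta=\int\frac{\zeta}{p_s^m}\,\rd\eta_m(s)\to\int\frac\zeta{p_s}\,\rd\eta^\pi(s)=\int_0^B\zeta(x)\,\rd x.
\]
It remains to bound the mass near the endpoints. Put $\theta_m(s,0)=0$ and let $0<\varepsilon\le\kappa$. If $\theta_m(s,i)\le\varepsilon$, then~\eqref{eq:mono-target} gives
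\[
\frac1{2m}\le\int_{\theta_m(s,i-1)}^{\theta_m(s,i)}p_s^m(x)\,\rd x\le L\,d_{s,i}\bigl(\theta_m(s,i)-\theta_m(s,i-1)\bigr).
\]
Dividing by $d_{s,i}$ and summing, we obtain $\lambda_s^m([0,\varepsilon])\le2L\varepsilon$. Symmetrically, $\lambda_s^m([B-\varepsilon,B])\le2L\varepsilon$. Weak convergence on $[0,B]$ follows. \qed

\subsection{Proof of Lemma~\ref{lem:identify}}

By~\eqref{eq:return-density}, $(\gK u)_s(\tau)$ is an average of values of $u$. Jensen's inequality and the substitution $x=q_s(\tau)$ give
\[
\|(\gK u)_s\|_2^2\le\sum_{s'}\|u_{s'}\|_2^2\int K_{s,s'}\le\max_{s'}\|u_{s'}\|_2^2.
\]
So $\gK$ is nonexpansive in an equivalent norm. Hence $I-\gamma\gK$ and its adjoint are invertible.

The number $\Gamma_s(\tau,\tau)$ is the variance of a $[0,1]$-valued variable with mean $\tau$, formed from independent draws for the different actions. Thus $\Gamma_s(\tau,t)^2\le\tau(1-\tau)\,t(1-t)$. Letting $m\to\infty$ in~\eqref{eq:hazard} gives $2c\,\tau(1-\tau)\le p_s(q_s(\tau))$. Since $\int_0^1\rd\tau/p_s(q_s(\tau))=B$, the kernel of $\widetilde\Sigma$ is square integrable, and $\widetilde\Sigma$ is bounded.

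The same substitution shows that $\gK^*$ maps $(g_s\circ q_s)_s$ to $((\gU g)_s\circ q_s)_s$. Therefore $u_s^*=g_s\circ q_s$. Substituting in both variables and using Fubini's theorem turns $\langle u^*,\widetilde\Sigma u^*\rangle$ into $V(\phi)$. \qed

\subsection{Proof of Lemma~\ref{lem:expansion}}

Let $H_s(x)=\int_0^xg_s$, and write $\langle\bm\eta,H\rangle=\sum_s\eta(s)H_s$. Then $\langle\gT_{Q'}\bm\eta,H\rangle=\langle\bm\eta,\gT_{Q'}^*H\rangle$, where
\[
(\gT_{Q'}^*H)_{s'}(y)=\sum_{s,a}\pi(a\mid s)\int H_s(r+\gamma y)\,Q'_{s,a}(\rd r,\{s'\}).
\]
The derivative of $H-\gT_Q^*H$ is $g-\gamma\gU g=\chi$. Put $E=(\gT_{Q'}^*-\gT_Q^*)H$. The two fixed point equations give
\[
(\eta'(s_0)-\eta^\pi(s_0))f=\langle\bm\eta'-\bm\eta^\pi,H-\gT_Q^*H\rangle=\langle\bm\eta',E\rangle
=\langle\bm\eta^\pi,E\rangle+\langle\bm\eta'-\bm\eta^\pi,E\rangle.
\]
By Fubini's theorem, $\int H_s(r+\gamma y)\,\eta^\pi(s')(\rd y)=H_s(B)-\phi_s(r,s')$. So $\langle\bm\eta^\pi,E\rangle$ is the linear term in the lemma, and the last term is $\Delta(Q')$. Contraction in $\bar W_1$ gives
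\[
|\Delta(Q')|\le\|E'\|\,\bar W_1(\bm\eta',\bm\eta^\pi)\le B\,\|E'\|\,\bar W_1(\gT_{Q'}\bm\eta^\pi,\gT_Q\bm\eta^\pi),
\]
where $E'$ is the derivative of $E$. Each of the last two factors is $O(\max_{s,a}\|Q'_{s,a}-Q_{s,a}\|_{\mathrm{TV}})$, which proves the first bound.

Now take $Q'=\widehat Q$. Almost surely $\widehat Q_{s,a}\to Q_{s,a}$ weakly, and the functions $r\mapsto g_s(r+\gamma y)$, for $y\in[0,B]$, form a compact subset of $C[0,1]$. Hence $\|E'\|\to0$ almost surely. Lemma~\ref{lem:binomial} with $\bm\eta=\bm\eta^\pi$ gives $\EB|\widehat F(x)-F(x)|\le n^{-1/2}$. Integrating over $[0,B]$ shows that the $\bar W_1$ factor is $O_P(n^{-1/2})$. Therefore $\Delta(\widehat Q)=o_P(n^{-1/2})$. \qed

\end{document}
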